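# An Entanglement-Breaking Threshold for the Gaussian Robustness Certificate of Bosonic Quantum Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian smoothing certifies a classical classifier against all perturbations in a Euclidean ball whose radius does not depend on the dimension. We ask whether it also protects a quantum classifier of $n$ bosonic modes against all quantum operations that shift no quadrature by more than a given amount. The answer has a sharp threshold. Let $\nu$ be the noise variance, in units where the vacuum has variance $1/2$. For $\nu>1$, the classical multiclass certificate holds with $\nu$ replaced by $\nu-1$. For $\nu<1$, the range in which the noise does not break entanglement, it fails even after rescaling by any positive constant independent of the numbers of modes and classes. For $\nu<(\sqrt5-1)/2$, the optimal certified radius tends to zero with $n$, already for two classes and at every fixed confidence below one. This collapse also occurs when each mode is smoothed by pure loss of nonzero transmissivity, or by any fixed channel of positive quantum capacity. These attacks need no prior entanglement with the input. If such entanglement is allowed and $\nu<1/e$, the optimal radius at confidence $3/4\le p_A<1$ is of order $\ln(1/(1-p_A))/\sqrt n$ for large $n$.

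## I. Introduction

A robustness certificate guarantees that no perturbation below a certain size changes the prediction of a classifier. Weber, Liu, Li, Zhang and Zhao [1] derived such certificates for quantum classifiers from quantum hypothesis testing. They also proposed using noise channels as a quantum form of randomized smoothing, and solved the case of a depolarized pure qubit.

Their classical model is the theorem of Cohen, Rosenfeld and Kolter [2]. Suppose that, under Gaussian noise of standard deviation $s$, one class has probability at least $p_A$ and every other class has probability at most $p_B$. Then no perturbation of Euclidean length

$$
R<\frac s2\left(\Phi^{-1}(p_A)-\Phi^{-1}(p_B)\right) \tag{1}
$$

changes the prediction, where $\Phi$ is the standard normal distribution function. The bound holds for every classifier and does not involve the dimension.

Existing quantum certificates measure an attack by fidelity, by trace distance, or by the set of subsystems it touches [1,3–5], or they treat perturbations of classical data before it is encoded [6,7]. This leaves open whether (1) has a counterpart when both the input and the attack are quantum, and whether noise that provides it can leave the input quantum.

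We study these questions for bosonic modes, where Gaussian noise and Euclidean length keep their classical meaning. An attack has radius $R$ if it shifts no quadrature by more than $R$. This includes coherent superpositions of displacements of length at most $R$, the type of error considered by Gottesman, Kitaev and Preskill [8]. It is a finite-propagation condition of the kind used in the quantum metrics of Kuperberg and Weaver [9].

Against ordinary displacements, (1) holds at every noise level. Against all attacks of radius $R$, we show that it holds for some $s>0$ above the entanglement-breaking threshold, and for no $s>0$ below it. At somewhat weaker noise, no dimension-independent radius can be certified at all. At low noise, and against adversaries entangled with the input, the optimal radius decays as $n^{-1/2}$. Classical smoothing suffers this decay for the $\ell_\infty$ norm [10], but not for the Euclidean norm. Table I summarizes the results.

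Two recent works relate entanglement to guarantees of this kind. Bhalerao, Nuradha and Leditzky [11] show that a channel on a $d$-dimensional system breaks entanglement if it is locally differentially private with parameter at most $\ln(d/(d-1))$. Their condition concerns all pairs of inputs, while ours concerns only nearby ones. Li, Guan and Ying [12] show that a noiseless reference system can destroy differential privacy. Here, everything that is measured first passes through the noise.

The paper is organized as follows. 'Results' defines the threat model and states the theorems, 'Discussion' lists their limitations, and 'Methods' gives the proofs. Technical lemmas are proved in two Supplementary Notes.

**Table I. Summary of results for Gaussian smoothing.**

| Noise variance | Conclusion | Adversary entangled with the input? | Theorem |
|---|---|---|---|
| $\nu>1$ | (1) holds with $s=\sqrt{\nu-1}$ | allowed | 1 |
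| $\nu<1$ | no $s>0$ works for all numbers of modes and classes | not needed | 2 |
| $\nu<(\sqrt5-1)/2$ | the radius tends to zero, even for two classes | not needed | 3 |
| $\nu<1/e$ | the radius is $\Theta(n^{-1/2})$ at fixed $p_A\ge3/4$ | used for the upper bound | 4 |

## II. Results

### A. Preliminaries

*Notation.* Let $\mathcal H_n=L^2(\mathbb R^n)$, with quadratures $\hat r=(\hat x_1,\hat p_1,\dots,\hat x_n,\hat p_n)$ and $[\hat x_j,\hat p_j]=i$. For $u\in\mathbb R^{2n}$, write $\hat r_u=u\cdot\hat r$. Similarly, for matrices $B_i$, write $B_u=\sum_iu_iB_i$. Displacements satisfy $D(\xi)^\dagger\hat rD(\xi)=\hat r+\xi$, and $|z\rangle=D(z)|0\rangle$ is a coherent state. Spectral projections are written $\{A>t\}$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_1,\|\cdot\|_2$ are Schatten norms. All Hilbert spaces are separable.

*Smoothed quantum classifiers.* Let $\Lambda$ be a channel whose input is one mode. A $\Lambda$-smoothed classifier is a POVM $\{\Pi_k\}_{k=1}^K$ with scores

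$$
y_k(\sigma)=\operatorname{Tr}[\Pi_k\Lambda^{\otimes n}(\sigma)].
$$

As in [1], it predicts the most likely class, and a certificate uses only bounds

$$
y_{k_A}(\sigma)\ge p_A>p_B\ge\max_{k\ne k_A}y_k(\sigma). \tag{2}
$$

Gaussian smoothing with variance $\nu>0$ is

$$
\mathcal N_\nu(\sigma)=\mathbb E\,D(\xi)\sigma D(\xi)^\dagger,\qquad \xi\sim N(0,\nu I).
$$

It is entanglement breaking exactly when $\nu\ge1$. The channel $\mathcal N_1$ is heterodyne detection followed by preparation of the observed coherent state [13].

*Attacks.* An attack on $\sigma$ consists of a memory $C$, a state on $\mathcal H_n\otimes C$ with marginal $\sigma$, and an isometry $V:\mathcal H_n\otimes C\to\mathcal H_n\otimes C'$. The adversarial state $\rho$ is the resulting marginal on $\mathcal H_n$. The attack has **radius at most $R$** if

$$
\{\hat r_u>t+R\}\,V\,\{\hat r_u\le t\}=0\qquad\text{for all }|u|=1,\ t\in\mathbb R. \tag{3}
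$$

Equivalently, for every joint input, the probability that $\hat r_u>t+R$ after the attack is at most the probability that $\hat r_u>t$ before it. For classical data, the same condition says exactly that the perturbation has Euclidean length at most $R$.

The attack is **unassisted** if the memory starts in a pure state, so that it is just a channel on the $n$ modes.

**Lemma 1.**

(a) If Hermitian matrices $B_i$ satisfy $\|B_u\|\le|u|$ for all real $u$, then $\exp(-i\theta\sum_i\hat r_i\otimes B_i)$ has radius at most $\theta$, for $\theta\ge0$.

(b) A composition of attacks of radii $R_j$ has radius at most $\sum_jR_j$. If they act on disjoint sets of modes, it has radius at most $(\sum_jR_j^2)^{1/2}$.

(c) An attack that applies one of several attacks of radius at most $R$, controlled on orthogonal subspaces of the memory, has radius at most $R$.

Part (a) describes a finite system that acts on the field for time $\theta$, with a force of at most one in every direction. All our counterexamples are built from such interactions.

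*Optimal radius.* For $1/2<p_A<1$, let $r_n(p_A)$ be the supremum of all $R$ such that $y_{k_A}(\sigma)\ge p_A$ implies $y_{k_A}(\rho)>1/2$, for every classifier, every $n$-mode input and every attack of radius at most $R$. Let $r_n^0(p_A)\ge r_n(p_A)$ be the same quantity for unassisted attacks. Both are non-increasing in $n$, since extra modes can be ignored.

*The classical bound.* For $\mu\ge0$, the function $T_\mu(y)=\Phi(\Phi^{-1}(y)+\mu)$ is increasing and concave. If $h$ takes values in $[0,1]$ and $g(z)=\mathbb E\,h(z+\xi)$ with $\xi\sim N(0,s^2I)$, then [2]

$$
g(z+\delta)\le T_{|\delta|/s}(g(z)). \tag{4}
$$

Taking $h(\xi)=\operatorname{Tr}[\Pi D(\xi)\sigma D(\xi)^\dagger]$ gives (1) with $s=\sqrt\nu$ against a single displacement, for every $\nu>0$.

### B. Robustness above the threshold

A coherent attack has no definite displacement. It nevertheless moves positive phase-space distributions as a classical attack would.

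**Lemma 2 (Transport).** Let $M\ge0$ be bounded, and put $m_\sigma(\xi)=\operatorname{Tr}[MD(\xi)\sigma D(\xi)^\dagger]$. For continuous $g\ge0$, put $g^R(\xi)=\max_{|\delta|\le R}g(\xi+\delta)$. Every attack of radius at most $R$ satisfies

$$
\int g\,m_\rho\,d\xi\le\int g^R\,m_\sigma\,d\xi.
$$

**Theorem 1 (Gaussian certificate).** Let $\Lambda=\mathcal N_\nu$. If $\nu>1$ and (2) holds, then no attack whose radius satisfies (1) with $s=\sqrt{\nu-1}$ changes the prediction. For all $\nu\ge1$ and all $n$,

$$
r_n(p_A)\ge1-\sqrt{2(1-p_A)}.
$$

### C. Failure below the threshold

The converse results apply to general smoothing channels. A **link** through $\Lambda$ consists of:

- a pure state of a finite-dimensional memory $C$ and finitely many data modes;
- a completely positive, trace-non-increasing map from the smoothed data modes to a finite-dimensional system $B$.

We write $y_0>0$ for its success probability and $\omega$ for the state on $C\otimes B$ conditioned on success. The link is *deterministic* if the map is a channel. We call $\Lambda$ *distillable* if it has links with two-qubit states $\omega$ arbitrarily close to a Bell state.

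**Theorem 2 (Sharpness of the threshold).** Let $\Lambda$ be distillable. This includes $\mathcal N_\nu$ for every $\nu<1$. For all $R,\mu>0$, there are integers $n,K$, a $K$-class smoothed classifier, a pure input and bounds (2) such that

$$
\Phi^{-1}(p_A)-\Phi^{-1}(p_B)>\mu,
$$

and yet an unassisted attack of radius at most $R$ changes the prediction. In particular, no $s>0$ makes (1) valid for all $n$ and $K$.

These examples use many classes and small class probabilities. A stronger assumption removes both features. Define

$$
Q_2(\omega)=\big\|\omega_B^{-1/4}\,\omega\,\omega_B^{-1/4}\big\|_2^2,
$$

with inverses taken on the support. The condition $Q_2(\omega)>1$ says that the conditional collision entropy of $C$ given $B$ is negative.

**Theorem 3 (Collapse of the certified radius).** Suppose that $\Lambda$ has a deterministic link with $Q_2(\omega)>1$. This includes:

1. $\mathcal N_\nu$ for $\nu<(\sqrt5-1)/2$;
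2. pure loss of any nonzero transmissivity;
3. every channel of positive quantum capacity.

For all $R,\varepsilon>0$, there are a number of modes $n$, a binary smoothed classifier, a pure input $\sigma$ and an unassisted attack of radius at most $R$ such that

$$
y_1(\sigma)\ge1-\varepsilon,\qquad y_1(\rho)\le\varepsilon.
$$

Consequently, $r_n^0(p_A)\to0$ for every fixed $p_A<1$.

The channel $\mathcal N_\nu$ has zero quantum capacity for $\nu\ge1/2$ (see, for example, [14]). Noise that prevents reliable quantum communication can therefore still be too weak for certification. For Gaussian smoothing, the inputs in Theorems 2 and 3 can be chosen with at most one photon per mode.

### D. The optimal radius at low noise

**Theorem 4.** Put $L=\ln(1/(1-p_A))$.

(a) For $\Lambda=\mathcal N_\nu$ with any $\nu>0$,

$$
r_n(p_A)\ge\frac{\sqrt\nu\,(L-\ln2)}{\sqrt{2n}+\sqrt{2L}}. \tag{5}
$$

(b) If $\Lambda$ has positive quantum capacity, there is a constant $C_\Lambda\ge1$ such that $r_n(p_A)\le C_\Lambda L/\sqrt n$ whenever $\ln4\le L\le n/C_\Lambda$.

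The quantum capacity of $\mathcal N_\nu$ is positive for $\nu<1/e$ [15]. For such $\nu$, and in this range of $L$, the two parts give

$$
r_n(p_A)=\Theta_\nu\!\left(\frac1{\sqrt n}\ln\frac1{1-p_A}\right).
$$

### E. Example with anticommuting forces

Let $B_1,\dots,B_m$ be anticommuting Hermitian unitaries on $C$, so that $B_u^2=|u|^2I$. Couple them to $m$ vacuum modes through $H=\sum_i\hat p_i\otimes B_i$. Every unit quadrature then moves at speed at most one.

Suppose that $C$ is maximally entangled with a system held by the classifier. The observable

$$
m^{-1/2}\sum_i\hat x_i\otimes B_i^{\mathsf T}
$$

has variance $\nu+1/2$ after the $m$ modes are smoothed. Its mean initially moves at speed $m^{-1/2}\sum_i\langle B_i\otimes B_i^{\mathsf T}\rangle=\sqrt m$.

This effect resembles quantum illumination [16], and the same matrices give unbounded violations of steering inequalities [17]. The proofs must overcome two further obstacles. The classifier's half of the entanglement has to pass through the noise, and an unassisted adversary has to acquire the other half within its radius budget.

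## III. Discussion

For bosonic inputs, Gaussian smoothing retains its classical form of certificate against coherent attacks only at noise levels where it can be implemented by measuring the input first. Checking robustness against each displacement separately misses this, because that check succeeds at every noise level.

The impossibility results concern certificates that use only the class probabilities. They do not say that a particular trained classifier is fragile. They also depend on the threat model (3). A budget on the total squared force $\sum_iB_i^2$ would define a smaller class of attacks, which our counterexamples do not address.

Three questions remain open:

- We do not know whether (1) holds with some $s>0$ at $\nu=1$.
- We do not know whether the binary radius stays bounded away from zero for $(\sqrt5-1)/2\le\nu<1$.
- Our unassisted attacks use very many modes, and we have not determined how fast $r_n^0$ decays.

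## IV. Methods

### A. Proof of Theorem 1

Fix $0\le\Pi\le I$ and let $y(\sigma)=\operatorname{Tr}[\Pi\mathcal N_\nu^{\otimes n}(\sigma)]$. Let $q_\sigma(z)=(2\pi)^{-n}\langle z|\sigma|z\rangle$ be the heterodyne density. Since $\mathcal N_\nu=\mathcal N_{\nu-1}\circ\mathcal N_1$,

$$
y(\sigma)=\int q_\sigma\,g,\qquad g(z)=\operatorname{Tr}\big[\Pi\,\mathcal N_{\nu-1}^{\otimes n}(|z\rangle\langle z|)\big].
$$

Lemma 2, with $M=|0\rangle\langle0|$ and $\xi=-z$, gives $y(\rho)\le\int q_\sigma g^R$.

For $\nu>1$, the function $g$ is a Gaussian smoothing of $\langle z|\Pi|z\rangle$. Put $\mu=R/\sqrt{\nu-1}$. By (4) and Jensen's inequality,

$$
y(\rho)\le\int q_\sigma\,T_\mu(g)\le T_\mu(y(\sigma)).
$$

Apply this to $I-\Pi_{k_A}$ and to each $\Pi_k$ with $k\ne k_A$:

$$
y_{k_A}(\rho)\ge\Phi(\Phi^{-1}(p_A)-\mu),\qquad y_k(\rho)\le\Phi(\Phi^{-1}(p_B)+\mu).
$$

Under (1), the first bound exceeds the second.

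For $\nu\ge1$, we have $\sqrt{g(z)}=\|A|z\rangle\|$ for a contraction $A$. Up to a phase, $|z\rangle$ and $|z+\delta\rangle$ are at squared distance $2-2e^{-|\delta|^2/4}\le|\delta|^2/2$. Hence $\sqrt{g^R}\le\sqrt g+R/\sqrt2$. Minkowski's inequality gives $\sqrt{y(\rho)}\le\sqrt{y(\sigma)}+R/\sqrt2$. Taking $\Pi=I-\Pi_{k_A}$ proves the last claim. ∎

### B. Construction of the attacks

If $\Lambda$ is constant, every link has a product state $\omega$, and $Q_2(\omega)=\operatorname{Tr}\omega_C^2\le1$. The channels in Theorems 2, 3 and 4(b) are therefore non-constant.

*Probes.* For non-constant $\Lambda$, there are a unit vector $\varphi$ with finitely many photons, a Hermitian $O$ with $\|O\|\le1$, and a quadrature, which we call $\hat p$, such that $A=\Lambda^*(O)$ satisfies

$$
\langle\varphi|A|\varphi\rangle=0,\qquad \gamma:=\frac d{d\theta}\langle\varphi|e^{i\theta\hat p}Ae^{-i\theta\hat p}|\varphi\rangle\Big|_{\theta=0}>0. \tag{6}
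$$

To see this, choose $O$ with $A$ not a scalar. Suppose that the derivative vanishes for both quadratures and all such $\varphi$. By polarization, the Fock matrix of $A$ then commutes with the annihilation and creation operators, which forces $A$ to be scalar. So some derivative is nonzero. Shifting $O$ by a constant and rescaling gives (6).

Put $\kappa=\|\hat p^2\varphi\|$. For $\mathcal N_\nu$, one can take $\varphi=|0\rangle$ and $O=\operatorname{sgn}\hat x$.

*Blocks.* A block consists of a link and $m$ further modes, each in the state $\varphi$. Choose Hermitian $B_1,\dots,B_m$ on $C$ with $\|B_u\|\le|u|$. The attack on the block is

$$
V_\theta=e^{-i\theta H},\qquad H=\sum_{i=1}^m\hat p_i\otimes B_i.
$$

By Lemma 1, it has radius at most $\theta$.

The classifier measures $\{(I\pm O)/2\}$ on each smoothed probe and obtains $v\in\{\pm1\}^m$. If the link succeeds, it then measures a Hermitian matrix $Z(v)$ on $B$. Otherwise it records zero. Let $f(\theta)$ be the mean recorded value.

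**Lemma 3.** With $\mathbb E_v$ the uniform average,

$$
f(0)=y_0\,\mathbb E_v\operatorname{Tr}[\omega_BZ(v)],\qquad f'(0)=\gamma y_0\,\mathbb E_v\operatorname{Tr}[\omega\,(B_v\otimes Z(v))],
$$

and $|f''(\theta)|\le4m\kappa\max_v\|Z(v)\|$. For deterministic links, replacing $\omega$ by $\omega'$ changes $f(\theta)$ by at most $\|\omega-\omega'\|_1\max_v\|Z(v)\|$.

*Proof.* The probe outcomes have effects $E_v=\bigotimes_i(I+v_iA)/2$. In the state $\varphi^{\otimes m}$, (6) gives

$$
\langle E_v\rangle=2^{-m},\qquad\langle i[\hat p_i,E_v]\rangle=2^{-m}\gamma v_i.
$$

The attack commutes with all processing of the data modes. So $f(\theta)/y_0$ is the expectation of $V_\theta^\dagger TV_\theta$ in $|\varphi\rangle\langle\varphi|^{\otimes m}\otimes\omega$, where

$$
T=\sum_vE_v\otimes I_C\otimes Z(v),\qquad\|T\|\le\max_v\|Z(v)\|.
$$

The two formulas and the last claim follow.

In the $p$-representation, $H$ is multiplication by $B_p$, whose norm is at most $|p|$. Thus every unit vector $\Psi=\varphi^{\otimes m}\otimes\chi$ satisfies $\|H\Psi\|^2\le\|H^2\Psi\|\le m\kappa$. These norms are conserved by $V_\theta$. Expanding $[H,[H,T]]$ gives the bound on $f''$. ∎

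The next lemma removes the initial entanglement with the memory.

**Lemma 4.** Suppose that an attack of radius at most $R$ takes $\sigma$ to $\rho$, using a pure joint state and a unitary with finite-dimensional memory. For every $N$, there is a pure input on $N$ copies of the system and some extra modes, whose marginal on the copies is $\sigma^{\otimes N}$, with the following property. An unassisted attack of radius at most $R+\pi/(2\sqrt N)$ changes that marginal to

$$
\frac1N\sum_{j=1}^N\sigma^{\otimes(j-1)}\otimes\rho\otimes\sigma^{\otimes(N-j)}. \tag{7}
$$

*Proof.* Take $N$ copies of the joint state. Encode the memory basis state $|c\rangle$ of copy $j$ as one photon in an extra mode $(j,c)$. The resulting input $\Xi$ has exactly $N$ photons in the extra modes.

The new memory is an atom with levels $|\emptyset\rangle$ and $|j,c\rangle$, initially in $|\emptyset\rangle$. Couple it to the extra modes through

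$$
G=\sum_{j,c}\big(a_{jc}\otimes|j,c\rangle\langle\emptyset|+a_{jc}^\dagger\otimes|\emptyset\rangle\langle j,c|\big).
$$

Write $a=(\hat x+i\hat p)/\sqrt2$. The coefficient matrices then have the form $B_u=(|w\rangle\langle\emptyset|+|\emptyset\rangle\langle w|)/\sqrt2$ with $\|w\|=|u|$, so Lemma 1(a) applies.

The vector $\Xi\otimes|\emptyset\rangle$ is an eigenvector of $G^2$ with eigenvalue $N$. After time $\pi/(2\sqrt N)$, it has therefore become

$$
-\frac i{\sqrt N}\sum_{j,c}a_{jc}\Xi\otimes|j,c\rangle.
$$

In branch $j$, the atom holds the memory of copy $j$, and the other copies are unchanged. Controlled on $j$, apply the original attack to that copy. The branches are orthogonal and have equal weight, which gives (7). Lemma 1 bounds the radius. ∎

### C. Proof of Theorem 2

Supplementary Note 2 shows that $\mathcal N_\nu$ is distillable for $\nu<1$.

*One block.* The quantity

$$
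\beta(\omega)=\frac{(\operatorname{Tr}\omega^2)^{3/2}}{\|\operatorname{Tr}_C\omega^2\|_2}
$$

is continuous, multiplicative under tensor products, and equal to $\sqrt2$ at a Bell state. Fix a link with $\beta:=\beta(\omega)>1$ and success probability $y_0$. Build a block from its $k$-th tensor power.

Let $B_i$ be a Hilbert–Schmidt orthonormal basis of the Hermitian matrices on $C^{\otimes k}$. Then $\|B_u\|\le\|B_u\|_2=|u|$. Expand $\omega^{\otimes k}=\sum_iB_i\otimes X_i$, and put

$$
S=\sum_iX_i^2=\operatorname{Tr}_{C^{\otimes k}}\big[(\omega^{\otimes k})^2\big].
$$

We have $\mathbb E_v\operatorname{Tr}X_v^2=\operatorname{Tr}S$. Since $\operatorname{Tr}X_iX_jX_iX_j\le\operatorname{Tr}X_i^2X_j^2$, we also have

$$
\mathbb E_v\operatorname{Tr}X_v^4\le2\operatorname{Tr}S^2+\sum_{i,j}\operatorname{Tr}X_iX_jX_iX_j\le3\operatorname{Tr}S^2.
$$

Hölder's inequality gives

$$
\mathbb E_v\|X_v\|_1\ge\frac{(\operatorname{Tr}S)^{3/2}}{(3\operatorname{Tr}S^2)^{1/2}}=\frac{\beta^k}{\sqrt3}.
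$$

Take $Z(v)=(I+\operatorname{sgn}X_v)/2$, with $\operatorname{sgn}0=0$. Since $0\le Z(v)\le I$, the number $f(\theta)$ is the acceptance probability of a test. Lemma 3 and the symmetry $v\mapsto-v$ give

$$
f(0)=y_0^k/2,\qquad f'(0)/f(0)\ge\gamma\beta^k/\sqrt3.
$$

Put $\lambda(\theta)=\sqrt{-2\ln f(\theta)}$. Then

$$
-\lambda'(0)\ge\frac{\gamma\beta^k}{\sqrt{6\ln(2/y_0^k)}}\longrightarrow\infty\qquad(k\to\infty).
$$

*Amplification.* Set $R_0=R/2$. Fix $N$ with $\pi/(2\sqrt N)\le R_0$, and fix $k$ with $-R_0\lambda'(0)>\mu$. Take $J$ independent blocks and attack each with $\theta=R_0/\sqrt J$. By Lemma 1(b), the total radius is at most $R_0$.

Apply Lemma 4 to this system of $J$ blocks. The result is an unassisted attack of radius at most $R$. Let $M$ be the effect that all $J$ tests accept in the first of the $N$ copies. Its probability is $a=f(0)^J$ before the attack, and at least $b=f(R_0/\sqrt J)^J/N$ afterwards.

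As $J\to\infty$, both $a$ and $b$ tend to zero. Since $\Phi^{-1}(t)=-\sqrt{-2\ln t}+o(1)$ as $t\to0$,

$$
\Phi^{-1}(b)-\Phi^{-1}(a)=\sqrt J\big(\lambda(0)-\lambda(R_0/\sqrt J)\big)+o(1)\longrightarrow-R_0\lambda'(0)>\mu.
$$

Fix $J$ so that the left side exceeds $\mu$ and $0<a<b<1/2$.

*The classifier.* Put

$$
\Pi_1=\frac b{1-a}(I-M),\qquad\Pi_2=M.
$$

Divide $I-\Pi_1-\Pi_2$ equally among enough further classes that each has benign probability at most $a$. Then (2) holds with $k_A=1$, $p_A=b$ and $p_B=a$. After the attack,

$$
y_1(\rho)\le\frac{b(1-b)}{1-a}<b\le y_2(\rho),
$$

so the prediction changes. ∎

### D. Proof of Theorem 3

The three families of channels are treated in Supplementary Note 2. Fix a deterministic link with $Q_2(\omega)>1$, and restrict $B$ to the support of $\omega_B$.

*A sensitive observable.* We use the standard pinching method [18]. Let $\tau=I\otimes\omega_B^{\otimes k}$, and let $\mathcal P$ be pinching by its spectral projections. There are $h\le(k+1)^{\dim B}$ of these, and the pinching inequality states that $\omega^{\otimes k}\le h\,\mathcal P(\omega^{\otimes k})$.

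The matrix $Y=\tau^{-1}\mathcal P(\omega^{\otimes k})$ is Hermitian and satisfies

$$
\operatorname{Tr}[\omega^{\otimes k}Y]=\operatorname{Tr}[\tau Y^2]=\big\|\tau^{-1/4}\mathcal P(\omega^{\otimes k})\tau^{-1/4}\big\|_2^2=:\Gamma.
$$

The Hilbert–Schmidt norm is monotone on positive matrices. Hence $\Gamma\ge Q_2(\omega)^k/h^2$, which tends to infinity with $k$.

Expand $Y=\sum_iB_i\otimes Y_i$ in an orthonormal Hermitian basis $B_i$. Build a block from the $k$-fold link, with $Z(v)=\sum_iv_iY_i$. Lemma 3 gives $f(0)=0$ and $f'(0)=\gamma\Gamma$. Applied to $Z(v)^2$, it shows that the second moment of the recorded value is continuous in $\theta$. At $\theta=0$, this moment is

$$
\sum_i\operatorname{Tr}[\omega_B^{\otimes k}Y_i^2]=\operatorname{Tr}[\tau Y^2]=\Gamma.
$$

*Amplification.* Choose $R_0$ and $N$ as in the previous proof. Take $J$ independent blocks, attacked with $\theta=R_0/\sqrt J$. Let $W$ be the sum of their recorded values divided by $\sqrt J$.

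Before the attack, $W$ has mean zero and variance $\Gamma$. After the attack, its mean tends to $\gamma\Gamma R_0$ and its variance to $\Gamma$ as $J\to\infty$. By Chebyshev's inequality, both error probabilities of the test $W>\gamma\Gamma R_0/2$ are at most

$$
\frac4{\gamma^2R_0^2\,\Gamma}+o(1).
$$

Choose $k$ and then $J$ to make them at most $\varepsilon/N$.

Apply Lemma 4, and output class 2 if the test accepts in at least one of the $N$ copies. Before the attack, this has probability at most $\varepsilon$ by a union bound. After the attack, it has probability at least $1-\varepsilon/N$ by (7). The attack is unassisted and has radius at most $R$. Since $R$ is arbitrary and $r_n^0$ is non-increasing, $r_n^0(p_A)\to0$. ∎

### E. Proof of Theorem 4

(a) Apply Lemma 2 with $M=I-\Pi_{k_A}$ and with $g$ the density of $N(0,\nu I_{2n})$. Then $0\le m_\sigma\le1$, $\mathbb E\,m_\sigma(\xi)\le e^{-L}$, and $g^R(\xi)\le g(\xi)e^{R|\xi|/\nu}$.

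Gaussian concentration for the 1-Lipschitz function $|\xi|$ [19] gives

$$
\mathbb E\,e^{t|\xi|}\le\exp\big(t\sqrt{2n\nu}+\nu t^2/2\big)\qquad(t\ge0).
$$

For any $q>1$, Hölder's inequality now yields

$$
1-y_{k_A}(\rho)\le\mathbb E\big[e^{R|\xi|/\nu}m_\sigma(\xi)\big]\le\exp\!\left(-L+\frac Lq+R\sqrt{\frac{2n}\nu}+\frac{qR^2}{2\nu}\right).
$$

If $R>0$ is smaller than the right side of (5), then $q=\sqrt{2\nu L}/R$ exceeds one. With this choice, the exponent equals $-L+R(\sqrt{2n}+\sqrt{2L})/\sqrt\nu$, which is less than $-\ln2$.

(b) Positive quantum capacity gives a constant $c$ and, for all large $\ell$, deterministic links on at most $c\ell$ modes such that $\|\omega-\Omega_\ell\|_1\to0$. Here $\Omega_\ell$ is the state of $\ell$ Bell pairs.

Choose $m=2\ell$ anticommuting Hermitian unitaries $B_i$ on the $\ell$ memory qubits. Put $Z(v)=B_v^{\mathsf T}/\sqrt m$, which has eigenvalues $\pm1$. By symmetry, $f(0)=0$ for every $\omega$. For $\omega=\Omega_\ell$, Lemma 3 gives

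$$
f(\theta)\ge\gamma\sqrt m\,\theta-2m\kappa\theta^2.
$$

At $\theta=\gamma/(4\kappa\sqrt m)$, the right side is $\gamma^2/(8\kappa)$. So for all $\ell$ above a constant $\ell_0$, the actual link has $f(\theta)\ge b:=\gamma^2/(16\kappa)$.

Take $J=\lceil8L/b^2\rceil$ blocks, and output class 2 if their average recorded value exceeds $b/2$. By Hoeffding's inequality, both error probabilities are at most $e^{-Jb^2/8}\le e^{-L}\le1/4$. Thus $y_1(\sigma)\ge p_A$ and $y_1(\rho)\le1/4$.

Finally, set $\ell=\lfloor n/((c+2)J)\rfloor$, so that at most $n$ modes are used. If $L\le n/C_\Lambda$ with $C_\Lambda$ large enough, then $\ell\ge\ell_0$. The radius is at most

$$
\sqrt J\,\theta=O(J/\sqrt n)=O(L/\sqrt n).\qquad∎
$$

## Supplementary Note 1. Technical lemmas

Say that $V$ *raises* a self-adjoint operator $A$ by at most $R$ if $\{A>t+R\}V\{A\le t\}=0$ for all $t$. We use the following fact.

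(∗) If $V$ raises $A$ by at most $R$, and $A'$ is self-adjoint on another system, then $V\otimes I$ raises $A\otimes I+I\otimes A'$ by at most $R$.

To check this, represent $A'$ as a multiplication operator and apply the assumption in each fibre.

**Proof of Lemma 1.** (a) This is the usual energy estimate for finite propagation speed. Let $H=\sum_i\hat r_i\otimes B_i$. If $\psi$ has at most $k_0$ photons, then $H^k\psi$ has at most $k_0+k$ photons and norm at most $c^k\sqrt{(k_0+k)!}\,\|\psi\|$, for a constant $c$. Such vectors are therefore analytic for $H$. So $H$ is essentially self-adjoint on them, and $\psi_\theta=e^{-i\theta H}\psi$ is a smooth curve of Schwartz vectors.

Fix a unit vector $u$. Let $F$ be smooth and non-decreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, and bounded together with all its derivatives. The commutation relations give

$$
i[H,F(\hat r_u-t)]=F'(\hat r_u-t)\otimes B_w,
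$$

where $w_j=i[\hat r_j,\hat r_u]$ defines a real unit vector. Since $B_w\le I$,

$$
\frac d{d\theta}\langle\psi_\theta|F(\hat r_u-t-\theta)|\psi_\theta\rangle=\langle\psi_\theta|F'(\hat r_u-t-\theta)\otimes(B_w-I)|\psi_\theta\rangle\le0.
$$

The integrated inequality extends to all $\psi$ by density. If $\psi$ lies in the range of $\{\hat r_u\le t\}$, the expectation is initially zero. Hence $\{\hat r_u>t+\theta\}\psi_\theta=0$.

(b) The amounts by which an operator is raised add under composition. For disjoint sets of modes, let $u_j$ be the component of $u$ in set $j$. By (∗), attack $j$ raises $\hat r_u$ by at most $R_j|u_j|$. Now apply the Cauchy–Schwarz inequality.

(c) Condition (3) holds in each controlled block. ∎

**Proof of Lemma 2.** Every bounded $M\ge0$ is a countable sum of positive rank-one operators. By monotone convergence, we may assume $M=|\phi\rangle\langle\phi|$ with $\|\phi\|=1$.

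The orthogonality relation for displacements [20] says that

$$
U(\psi\otimes\bar\phi)(\xi)=(2\pi)^{-n/2}\langle\phi|D(\xi)|\psi\rangle
$$

defines a unitary from $\mathcal H_n\otimes\overline{\mathcal H_n}$ to $L^2(\mathbb R^{2n})$. We have $e^{i\hat r_u}D(\xi)e^{-i\hat r_u}=e^{iu\cdot\xi}D(\xi)$. Multiplication by $u\cdot\xi$ therefore corresponds to

$$
\hat z_u=-\hat r_u\otimes I+I\otimes\overline{\hat r_u}.
$$

Let $P$ be the joint spectral measure of these commuting operators. Its density in the state $\sigma\otimes|\bar\phi\rangle\langle\bar\phi|$ is $(2\pi)^{-n}m_\sigma$. By (∗), $V$ raises $\hat z_u$ by at most $R$ for every unit $u$.

Two cubes $E,E'$ at distance greater than $R$ are separated by a slab of width greater than $R$. Hence $P(E')VP(E)=0$. Covering with a fine countable grid extends this to any two Borel sets at distance greater than $R$.

Let $E$ be open, and write $E^t=\{\xi:\operatorname{dist}(\xi,E)\le t\}$. For every $\epsilon>0$, we obtain $P(E)V=P(E)VP(E^{R+\epsilon})$. Thus $V^\dagger P(E)V\le P(E^{R+\epsilon})$. Taking expectations in the joint input and letting $\epsilon\to0$ gives

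$$
\int_Em_\rho\le\int_{E^R}m_\sigma.
$$

For $E=\{\xi:g(\xi)>t\}$, continuity gives $g^R\ge t$ on $E^R$. Integrating over $t>0$ completes the proof. ∎

## Supplementary Note 2. Links through specific channels

*Gaussian noise.* In this note, $|j\rangle$ denotes a Fock state. Put $N_{ab}=\mathcal N_\nu(|a\rangle\langle b|)$. The state $N_{00}$ is thermal, with eigenvalues $t_j=\nu^j/(\nu+1)^{j+1}$.

Differentiating the output for a coherent input at zero amplitude gives $N_{10}=[a^\dagger,N_{00}]$. Its only nonzero entries are

$$
\langle j+1|N_{10}|j\rangle=\frac{\sqrt{j+1}\;t_j}{\nu+1}. \tag{8}
$$

The state $N_{11}$ is diagonal by phase covariance. Since $\mathcal N_\nu$ is self-adjoint, $\langle0|N_{11}|0\rangle=t_1$. We use the memory–mode states

$$
\psi_\eta=\sqrt{1-\eta}\,|0\rangle|0\rangle+\sqrt\eta\,|1\rangle|1\rangle.
$$

*Distillability for $\nu<1$.* Send the mode of $\psi_{1/2}$ through $\mathcal N_\nu$, and project it onto the span of $|0\rangle,|1\rangle$. The partial transpose of the resulting two-qubit state has a principal block proportional to

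$$
\begin{pmatrix}t_1&t_0/(\nu+1)\\ t_0/(\nu+1)&t_1\end{pmatrix}=\frac{t_0}{\nu+1}\begin{pmatrix}\nu&1\\1&\nu\end{pmatrix}.
$$

The state is therefore entangled for $\nu<1$.

From finitely many copies of any entangled two-qubit state, local operations and classical communication produce, with positive probability, a state arbitrarily close to a Bell state [21]. At least one product Kraus operator of such a protocol achieves at least the same fidelity. Absorb its factor on the memory into the preparation of the input, which stays pure. Use its other factor in the decoding map. This gives the required links.

*Collision entropy for $\nu(\nu+1)<1$.* Use $\psi_\eta$. Let the decoding channel keep the Fock levels $0,\dots,j_0$ and replace all higher levels by an orthogonal flag. Write $\tilde N_{ab}$ for the decoded operators, and put $\eta_0=1-\eta$ and $\eta_1=\eta$. Then

$$
Q_2(\omega)=\sum_{a,b=0}^1\eta_a\eta_b\,\big\|\omega_B^{-1/4}\tilde N_{ab}\,\omega_B^{-1/4}\big\|_2^2. \tag{9}
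$$

The states $\tilde N_{00}$ and $\omega_B$ are diagonal, so the squared norm for $a=b=0$ is at least one by Cauchy–Schwarz. By (8), as $\eta\to0$, each of the two squared norms with $a\ne b$ tends to

$$
\chi_{j_0}=\sum_{j<j_0}\frac{(j+1)\,t_j^2}{(\nu+1)^2\sqrt{t_jt_{j+1}}}.
$$

Using $t_{j+1}/t_j=\nu/(\nu+1)$ and $\sum_j(j+1)t_j=\nu+1$, we find

$$
\lim_{j_0\to\infty}\chi_{j_0}=\frac1{\sqrt{\nu(\nu+1)}}.
$$

This exceeds one exactly when $\nu<(\sqrt5-1)/2$. In that case, fix $j_0$ with $\chi_{j_0}>1$. For small $\eta>0$,

$$
Q_2(\omega)\ge1+2\eta(\chi_{j_0}-1)+o(\eta)>1.
$$

*Pure loss.* At transmissivity $t>0$, the input $\psi_\eta$ gives $\omega_B=\operatorname{diag}(1-t\eta,\,t\eta)$ and $\tilde N_{10}=\sqrt t\,|1\rangle\langle0|$. By (9),

$$
Q_2(\omega)\ge(1-\eta)^2+2(1-\eta)\sqrt{t\eta},
$$

which exceeds one for small $\eta>0$.

*Positive quantum capacity.* Take the links from the proof of Theorem 4(b), and put $\tau=I\otimes\omega_B$. The Cauchy–Schwarz inequality gives

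$$
(\operatorname{Tr}\omega\Omega_\ell)^2\le Q_2(\omega)\,\|\tau^{1/4}\Omega_\ell\tau^{1/4}\|_2^2\le Q_2(\omega)\operatorname{Tr}[\tau\Omega_\ell]=2^{-\ell}Q_2(\omega).
$$

The left side tends to one, so $Q_2(\omega)>1$ for large $\ell$. ∎
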